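\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Circular systems with a hole]{Random matrices with a hole, continuous circular systems and a free planted clique threshold}
\author{Claude}
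\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the operators given by a continuous circular system remember the decomposition from which they were built. Let $c_1,\ldots,c_k$ be free circular operators, free from a projection $p$ of trace $\alpha$. The operators $c_u-pc_up$ are the limits of independent Gaussian matrices with a common zero diagonal block. We prove that $p$ does not belong to their von Neumann algebra if $\alpha\leq 1/(\sqrt{8k}+4)$, and that it does if $\alpha\geq(1+\varepsilon)/\sqrt{8k}$ and $k\geq k_0(\varepsilon)$. The matrices themselves determine the block as soon as $\alpha>1/(k+1)$. For a hole of any fixed shape, as $k\to\infty$ with $k\alpha^2$ convergent, we find the sharp threshold for approximate recovery. It is given by the growth rate of the sums of squared volumes of noncrossing pair partitions. In the same limit, for a square corner of reduced but positive variance above the threshold, we evaluate the microstates and non-microstates free entropies up to $o(1)$ and find that they differ.
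\end{abstract}

\maketitle

\section{Introduction}

Voiculescu [17] showed that independent Gaussian matrices with i.i.d.\ complex entries converge to free circular operators. Shlyakhtenko [14] described the limits for entries with unequal variances by means of freeness over the diagonal algebra $\cB=L^\infty[0,1]$. Lenczewski [11] realized them on a direct integral of Hilbert spaces and decomposed them as
$$
\zeta(g,u)=\int^{\oplus}_{[0,1]^2}g(x,y)\,\zeta(x,y;u)\,dxdy .
$$
Here $g^2$ is the variance profile, $u$ labels the matrices, and $\{\zeta(x,y;u)\}$ is the {\it continuous circular system}. When $g$ is the characteristic function of a set, the *-moments are sums of volumes $\Vol(\pi)$ attached to noncrossing pair partitions.

The variables $x,y$ are continuous row and column indices. Since *-moments do not change when all matrices are conjugated by one unitary, it is natural to ask whether these indices can be recovered from the operators. That is, how much of $\cB$ lies in the von Neumann algebra
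$$
\cN=W^*(\zeta(g,1),\ldots,\zeta(g,k))\,?
$$
The two principal examples of [11] give opposite answers. Circular operators are free from $\cB$, so $\cN\cap\cB=\mathbb C$. For the triangular operator, Dykema and Haagerup [8] proved that $\cB\subset\cN$ already when $k=1$. Dykema [7] found hyperinvariant subspaces for a class of other upper triangular profiles. To our knowledge, the passage from one behavior to the other has not been studied. We show that there is a sharp transition when a small hole is made in the constant profile.

Let $p$ be the characteristic function of $[0,\alpha]$. If $g=0$ on $[0,\alpha]^2$ and $g=1$ elsewhere, then we prove in Theorem 6.1 that
$$
\cN\cap\cB=\mathbb C\quad\text{if}\quad\alpha\leq\frac1{\sqrt{8k}+4},
\qquad\qquad
p\in\cN\quad\text{if}\quad\alpha\geq\frac{1+\varepsilon}{\sqrt{8k}} .
$$
The first statement holds for every $k$, and the second one for $k\geq k_0(\varepsilon)$. The threshold is not explained by counting parameters, since the Gaussian matrices determine their zero block whenever $\alpha>1/(k+1)$. Thus there is a wide range in which the block is unique, but no *-polynomial in the matrices, of whatever fixed degree, approximates it.

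More generally, let $g(x,y)^2=1-h(x/\alpha,y/\alpha)$ on $[0,\alpha]^2$, where $0\leq h\leq1$ is a fixed measurable function, and let $k\to\infty$ with $k\alpha^2\to\lambda\in(0,\infty)$. We show in Theorem 5.1 that the threshold for approximate recovery is
$$
\lambda\rho(h)=1,\qquad\text{where}\qquad
\rho(h)=\lim_{n\to\infty}\Big(\sum_\pi\Vol(\pi)^2\Big)^{1/n}.
$$
The sum runs over the noncrossing pair partitions with $n$ blocks and one starred leg in each block, and the volumes are those of the {\it hole} $h$. Below the threshold, all functions supported in $[0,\alpha]$ are asymptotically orthogonal to $\cN$. Above it, some of them are close to $\cN$, even in operator norm. For the triangular hole above the threshold, every fixed function, rescaled to $[0,\alpha]$, is recovered with vanishing relative $L^2$-error (Theorem 6.2). We obtain exact membership in $\cN$ only for the square hole, and we do not treat the critical case.

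The classical counterpart is the planted clique problem. Deshpande and Montanari [5] found hidden cliques of size $(1+\varepsilon)\sqrt{N/e}$ in graphs on $N$ vertices by message passing. Schramm and Wein [13] proved lower bounds for estimation by polynomials of low degree, and Sohn and Wein [16] showed that the constant $e$ is sharp for such polynomials in the planted submatrix model. We borrow two ideas from this work. Estimators should be indexed by trees, and the norm of a polynomial can be bounded from below by projecting it onto a convenient part of a larger Hilbert space. A planted problem for measurements of quantum states, different from ours, is studied in [4]. In our setting the hidden object is a subspace, it affects only the variances, and the degree is unrestricted. The lower bound rests on a basis of polynomials which becomes exactly orthogonal once the hole is cut out of the Fock space. Exact recovery comes from a rigidity property of the conditional expectation of $p$ onto $\cN$.

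The threshold also affects Voiculescu's free entropies $\chi$ and $\chi^*$ [18,19]. One always has $\chi\leq\chi^*$ [1]. An example with $-\infty<\chi<\chi^*$, in a large number of variables, was recently given in [12]; see also Jekel [10]. The existence of a gap is therefore not new. What we add in Theorem 7.1 is its evaluation for the Gaussian block model with $h$ equal to a constant $\theta\in(0,1)$. Above the threshold, $\chi^*-\chi$ converges to an explicit number greater than $1/16$.

Section 2 recalls the operators of [11] and gives two norm estimates. Volumes and holes are discussed in Section 3. Sections 4 and 5 treat the two sides of the threshold. Section 6 is devoted to the square and triangular holes, and Section 7 to free entropy.

Throughout, $\|\cdot\|$ is the operator norm and $\dist$ is the corresponding distance. The norms $\|\cdot\|_1,\|\cdot\|_2$ of an operator or matrix are taken with respect to the normalized trace.

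\section{Continuous circular systems}

Let $I=[0,1]$, $\Gamma_n=I^{n+1}$, $k\in\mathbb N$ and $d=2k$. We use words in the alphabet $\cV=\{u',u'':u\in[k]\}$, on which the involution $v\mapsto\bar v$ exchanges $u'$ and $u''$. For a function $g$ on $\Gamma_1$ we put $g_{u'}=g$ and $g_{u''}=g^t$, where $g^t(x,y)=g(y,x)$. Fix a measurable function $g:\Gamma_1\to[0,1]$.

\begin{Definition}
For a word $w=v_1\ldots v_n$, let $\Gamma_w\subset\Gamma_n$ be the set on which $\prod_jg_{v_j}(x_{j-1},x_j)\neq0$, with $\Gamma_\emptyset=I$. Put
$$
\mathcal H=\bigoplus_wL^2(\Gamma_w)e_w,\qquad\Omega=1e_\emptyset .
$$
The algebra $\cB=L^\infty(I)$ acts on $\mathcal H$ by multiplication in the first coordinate. Define
$$
\wp_v(Fe_w)=g_v(x,x_0)F(x_0,\ldots,x_n)e_{vw},\qquad\zeta_v=\wp_v+\wp^*_{\bar v}.
$$
We denote by $\cA$ and $\cN$ the unital $C^*$-algebra and the von Neumann algebra generated by the $\zeta_v$. We put $\cM=W^*(\cB,\cN)$ and $\varphi(X)=\langle X\Omega,\Omega\rangle$.
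\end{Definition}

The space $\mathcal H$ is the cyclic part of the continuous matricially free Fock space of [11], and $\zeta_{u'}=\zeta(g,u)$, $\zeta_{u''}=\zeta(g,u)^*$. We shall use the following standard facts; see [11,15].

\begin{enumerate}
\item For $b\in\cB$,
\begin{equation}\label{rel}
\wp^*_{\bar v}b\wp_{v_1}=\delta_{\bar v,v_1}S_vb,\qquad(S_vb)(x)=\int_Ig_v(x,y)^2b(y)dy .
\end{equation}
In particular, $0\leq S_vb\leq\varphi(b)$ for $b\geq0$, and $\|b\wp_v\|\leq\|b\|_2$ for every $b$.

\item For $w=v_1\ldots v_r$ and $\mathbf b=(b_0,\ldots,b_r)\in\cB^{r+1}$, put
$$
W_j(w,\mathbf b)=b_0\wp_{v_1}b_1\cdots\wp_{v_j}b_j\,\wp^*_{\bar v_{j+1}}b_{j+1}\cdots\wp^*_{\bar v_r}b_r .
$$
The {\it Wick product} is $W(b_0,v_1,b_1,\ldots,v_r,b_r)=\sum_{j=0}^rW_j(w,\mathbf b)$. It maps $\Omega$ to $b_0(x_0)\prod_jg_{v_j}(x_{j-1},x_j)b_j(x_j)\,e_w$. By (\ref{rel}),
\begin{equation}\label{wick}
\zeta_vW(b_0,v_1,b_1,\ldots)=W(1,v,b_0,v_1,b_1,\ldots)+\delta_{\bar v,v_1}S_v(b_0)W(b_1,\ldots),
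\end{equation}
where the last term is absent if $r=0$. Hence Wick products belong to $\cM$.

\item The state $\varphi$ is a faithful normal trace on $\cM$, and $X\mapsto X\Omega$ identifies $L^2(\cM)$ with $\mathcal H$. Right multiplication by $b\in\cB$ acts in the last coordinate. Right multiplication by $\zeta_v$ is $r_v+r_{\bar v}^*$, where
$$
r_v(Fe_w)=F(x_0,\ldots,x_n)g_v(x_n,x)e_{wv}.
$$
We write $E$ and $E_\cN$ for the trace preserving conditional expectations onto $\cB$ and $\cN$. On $\mathcal H$, the map $E$ is the projection onto $L^2(I)e_\emptyset$.

\item If $g=1$, the $\zeta(g,u)$ are free circular operators, free from $\cB$.
\end{enumerate}

The first estimate is a version of the Haagerup--Buchholz inequality [9,2]. For $\xi\in\ell^2(\cV^r)$, let $\|\xi\|_{(j)}$ be the operator norm of $\xi$ regarded as a $\cV^j\times\cV^{r-j}$ matrix. Note that $\|\xi\|_{(j)}\leq\|\xi\|_2$.

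\begin{Lemma}
For $0\leq j\leq r$ we have
$$
\Big\|\sum_w\xi_wW_j(w,\mathbf b)\Big\|\leq\|\xi\|_{(j)}\,\|b_j\|\prod_{i\neq j}\|b_i\|_2 .
$$
\end{Lemma}

\begin{proof}
The operators $b_0\wp_{v_1}\cdots b_{j-1}\wp_{v_j}$ have orthogonal ranges. Hence the row which they form has norm at most $\prod_{i<j}\|b_i\|_2$. Similarly, the column of the operators $\wp^*_{\bar v_{j+1}}b_{j+1}\cdots\wp^*_{\bar v_r}b_r$ has norm at most $\prod_{i>j}\|b_i\|_2$. Our sum is the product of the row, the matrix $\xi\otimes b_j$ and the column.
\end{proof}

For $\cW\subset\cV$ and $X\in\cM$, put
$$
\Lambda_\cW(X)=\sum_{v\in\cW}\zeta_vX\zeta_{\bar v},\qquad
\Theta_\cW(X)=\Lambda_\cW(X)-\sum_{v\in\cW}S_vE(X).
$$
The subscript is omitted if $\cW=\cV$.

\begin{Lemma}
Let $X,X'\in\cM$, $b\in\cB$, and let $p\in\cB$ be a projection of trace $\alpha$. Then
\begin{enumerate}
\item $\|\Theta_\cW(X)\|_2\leq(2\sqrt d+2)\|X\|_2$,
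\item $|\langle\Theta(Xp),pX'\rangle|\leq(2\sqrt{d\alpha}+2)\|X\|_2\|X'\|_2$,
\item $\|\Theta_\cW(b)\|\leq2\sqrt d\,\|b\|_2+\|b\|$,
\item $\langle\Lambda(X),X'\rangle\leq d\varphi(X)\varphi(X')+(2\sqrt d+2)\|X\|_2\|X'\|_2$ if $X,X'\geq0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
On $\mathcal H$ we have $\wp^*_{\bar v}r_{\bar v}=r_{\bar v}\wp^*_{\bar v}+S_vE$. Expanding the product $(\wp_v+\wp^*_{\bar v})(r_{\bar v}+r_v^*)$, we obtain
$$
\Theta_\cW=\sum_{v\in\cW}\wp_vr_{\bar v}+\Big(\sum_{v\in\cW}r_v\wp_{\bar v}\Big)^*+\sum_{v\in\cW}\wp_vr_v^*+\sum_{v\in\cW}r_{\bar v}\wp^*_{\bar v}.
$$
Each of the first two sums consists of at most $d$ contractions with orthogonal ranges. Each of the last two is the product of a contractive row and a contractive column. This gives (1).

In (2), the operator $\wp_v$ in the first sum is followed by left multiplication by $p$, and $r_v$ in the second sum is followed by right multiplication by $p$. Both compositions have norm at most $\sqrt\alpha$, and their ranges remain orthogonal for different $v$.

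Part (3) follows from Lemma 2.1, since $\Theta_\cW(b)=\sum_{v\in\cW}W(1,v,b,\bar v,1)$. Part (4) follows from (1) and $S_vE(X)\leq\varphi(X)$.
\end{proof}

\section{Volumes and holes}

Let $h:\Gamma_1\to[0,1]$ be measurable, and put $(H_vf)(x)=\int_Ih_v(x,y)f(y)dy$. We write $H=H_{u'}$ and $H^t=H_{u''}$.

\begin{Definition}
Let $\cP_n$ be the set of noncrossing pair partitions of $[2n]$ in which one leg of each block is starred. Let $\cP_n^\circ$ consist of those which contain the block $\{1,2n\}$. A word $w$ is {\it adapted} to $\pi\in\cP_n$, written $w\sim\pi$, if each block carries a letter $u'$ on its unstarred leg and the corresponding letter $u''$ on its starred leg.

Define functions $t_\pi:I\to[0,1]$ recursively, starting from $t_\emptyset=1$. If $\pi_1$ is the part of $\pi$ inside its first block and $\pi_2$ is the part to the right of this block, put
$$
t_\pi=\begin{cases}H(t_{\pi_1})\,t_{\pi_2}&\text{if the leg $1$ is unstarred,}\\ H^t(t_{\pi_1})\,t_{\pi_2}&\text{if it is starred.}\end{cases}
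$$
The {\it volume} of $\pi$ is $\Vol(\pi)=\int_It_\pi(x)dx$.
\end{Definition}

In the language of [11], $t_\pi(x)$ is the integral over all colorings of the blocks when the imaginary block has color $x$. For the characteristic function of $\Delta=\{(x,y):x<y\}$ we obtain the volumes of [11, Corollary 6.1]. If $g^2=h$, then (\ref{rel}) gives
\begin{equation}\label{mom}
E(\zeta_{v_1}\cdots\zeta_{v_{2n}})=\sum_{\pi\,:\,v_1\ldots v_{2n}\sim\pi}t_\pi .
\end{equation}

\begin{Proposition}
The limits
$$
\rho(h)=\lim_{n\to\infty}\Big(\sum_{\pi\in\cP_n}\Vol(\pi)^2\Big)^{1/n}=\lim_{n\to\infty}\Big(\sum_{\pi\in\cP_n^\circ}\Vol(\pi)^2\Big)^{1/n}
$$
exist and are equal. Moreover, $\sum_{\pi\in\cP_n}t_\pi(x)^2\leq\rho(h)^n$ for almost every $x$.
\end{Proposition}

\begin{proof}
Apply the construction of Section 2 with $k=1$, with $I^2$ in place of $I$, and with $g((x,x'),(y,y'))^2=h(x,y)h(x',y')$. For $\omega=\zeta_{1'}+\zeta_{1''}$, formula (\ref{mom}) reads
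$$
E(\omega^{2n})(x,x')=\sum_{\pi\in\cP_n}t_\pi(x)t_\pi(x').
$$
Hence the first sum is $\varphi(\omega^{2n})$, and the first limit is $\rho=\|\omega\|^2$. The displayed function is bounded by $\rho^n$. Averaging it over $J\times J$, where the interval $J$ shrinks to a Lebesgue point of all the $t_\pi$, we obtain the last assertion.

For the second limit we may assume that $\rho>0$. Let $0<a<\rho$ and let $e\neq0$ be the spectral projection of $\omega^2$ for $[a,\rho]$. Then
$$
\sum_{\pi\in\cP^\circ_{n+1}}\Vol(\pi)^2=\varphi\big(\omega E(\omega^{2n})\omega\big)=\varphi\big(E(\omega^2)E(\omega^{2n})\big)\geq a^{n+1}\varphi(E(e)^2).
$$
Since $E(e)\neq0$ and $\cP_n^\circ\subset\cP_n$, the second limit is also $\rho$.
\end{proof}

\begin{Example}
We have $|\cP_n|=2^nC_n$, where $C_n$ is the Catalan number. Thus $\rho(\theta)=8\theta^2$ for a constant function $\theta$. For $h=\chi_\Delta$, the volumes of the $2^n$ ways of starring a given partition add up to one. The sum of their squares lies between $2^{-n}$ and $1$, and so $2\leq\rho(\chi_\Delta)\leq4$. We do not know a closed form for this number.
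\end{Example}

The next lemma bounds the Gram matrix of noncrossing pairings, known as the meander matrix [6].

\begin{Lemma}
For any real numbers $a_\pi$, $\pi\in\cP_n$,
$$
\sum_{w\in\cV^{2n}}\Big(\sum_{\pi\,:\,w\sim\pi}a_\pi\Big)^2\leq(1+\sqrt k)^{2n}\sum_\pi a_\pi^2 .
$$
\end{Lemma}

\begin{proof}
The number of words adapted to both $\pi$ and $\sigma$ is zero unless their stars are in the same positions. In that case it is $k^{l(\pi,\sigma)}$, where $l(\pi,\sigma)$ is the number of cycles in $\pi\cup\sigma$. By the Schur test, it is enough to bound the sum of $k^{l(\pi,\sigma)}$ over all noncrossing pairings $\sigma$, taken without stars.

Let $s_1,\ldots,s_k$ be a standard semicircular family. This sum is the trace of $\sum s_{u_1}\cdots s_{u_{2n}}$, where the labels are constant on the blocks of $\pi$. The map $X\mapsto\sum_us_uXs_u$ has norm $\|\sum_us_u^2\|\leq k+2\sqrt k+1$, by Lemma 2.2(3) or its scalar proof. Indeed, with free creation operators $\ell_u$ we have $\sum_us_u^2=k+\sum_u(\ell_u^2+\ell_u^{*2}+\ell_u\ell_u^*)$. Induction on the number of blocks gives the bound $(1+\sqrt k)^{2n}$.
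\end{proof}

\begin{Definition}
Let $0<\alpha<1$, $A=[0,\alpha]$ and $p=\chi_A\in\cB$. For a function $f$ on $I$, put $f_\alpha(x)=f(x/\alpha)$ on $A$ and $f_\alpha=0$ elsewhere. Define $h_\alpha$ on $\Gamma_1$ in the same way. The {\it circular system with a hole of shape $h$ and size $\alpha$} is the family $(\zeta_v)$ with
$$
g=\sqrt{1-h_\alpha}.
$$
\end{Definition}

From now on $(\zeta_v)$ is this family, while $t_\pi$ and $\Vol(\pi)$ refer to $h$. We have
\begin{equation}\label{SK}
S_vb=\varphi(b)-K_vb,\qquad K_v(f_\alpha)=\alpha(H_vf)_\alpha ,
\end{equation}
where $K_v$ is the integral operator with kernel $(h_\alpha)_v$. Note that $K_v1=K_vp$.

\section{Polynomials and small holes}

The Wick products have coefficients in $\cB$, so they need not belong to $\cN$. We correct them by means of the moments of the hole.

\begin{Definition}
Put $c_\emptyset=1$, put $c_w=0$ if the length $|w|$ is odd, and put
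$$
c_w=(-\alpha)^n\sum_{\pi\,:\,w\sim\pi}(t_\pi)_\alpha\qquad\text{if }|w|=2n>0 .
$$
For any word $w$, let
$$
P_w=\sum W(c_{w_0},v_1,c_{w_1},\ldots,v_r,c_{w_r}),
$$
where the sum runs over all factorizations $w=w_0v_1w_1\ldots v_rw_r$, $r\geq0$, into letters $v_i$ and possibly empty words $w_i$.
\end{Definition}

\begin{Proposition}
The operators $P_w$ are polynomials in the $\zeta_v$ with scalar coefficients, and they span the algebra of such polynomials. We have $E(P_w)=c_w$, and for every $Z\in\cM$
\begin{equation}\label{dual}
\|E_\cN(Z)\|_2^2\leq\sum_w(1-\alpha)^{-|w|-1}|\langle P_w,Z\rangle|^2 .
\end{equation}
\end{Proposition}

\begin{proof}
Definition 3.1 and (\ref{SK}) give
\begin{equation}\label{crec}
c_{vw}=-\sum_{w=w_0\bar vw_1}K_v(c_{w_0})c_{w_1}.
\end{equation}
Apply (\ref{wick}) to each term of $\zeta_vP_w$, and write $S_v=\varphi-K_v$. This produces three groups of terms. The terms $W(1,v,c_{w_0},\ldots)$ form the part of $P_{vw}$ in which the first word of the factorization is empty. By (\ref{crec}), the terms containing $K_v$ form the rest of $P_{vw}$. The terms containing $\varphi$ give the sum in the resulting identity
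$$
\zeta_vP_w=P_{vw}+\sum_{w=w_0\bar vz}\varphi(c_{w_0})P_z .
$$
Since $P_\emptyset=1$, the first assertion follows by induction on $|w|$. Only the term with $r=0$ contributes to $E(P_w)$.

Let $Q$ be the projection of $\mathcal H$ onto the functions which vanish as soon as one of their coordinates lies in $A$. For nonempty $z$, the function $c_z$ is supported in $A$. Also, $g=1$ outside $A^2$. Hence $QP_w\Omega$ is $e_w$ times the characteristic function of $(I\setminus A)^{|w|+1}$. These vectors are orthogonal. For a polynomial $X=\sum_wa_wP_w$ we therefore have
$$
\|X\|_2^2\geq\|QX\Omega\|^2=\sum_w|a_w|^2(1-\alpha)^{|w|+1}.
$$
Apply the Cauchy--Schwarz inequality to $\langle X,Z\rangle=\sum_wa_w\langle P_w,Z\rangle$ and take the supremum over $\|X\|_2\leq1$. This gives (\ref{dual}).
\end{proof}

\begin{Proposition}
Put $\kappa=\sqrt{\rho(h)}\,\alpha(1+\sqrt k)/(1-\alpha)$.
\begin{enumerate}
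\item If $\kappa<1$, then for all $b\in p\cB$ and $v\in\cV$,
$$
\|E_\cN(b)\|_2^2\leq\frac{\|b\|_1^2}{(1-\alpha)(1-\kappa^2)},\qquad
\|E_\cN(p\zeta_vp)\|_2\leq\frac{\alpha^2}{(1-\alpha)(1-\kappa)^2}.
$$
\item If $\alpha\leq1/(\sqrt{8k}+4)$, then $\|E_\cN(b)\|_2^2\leq2\|b\|_1^2/(1-\alpha)$ for all $b\in p\cB$.
\item If $\|E_\cN(b)\|_2^2\leq C\|b\|_1^2$ on $p\cB$ and $C\alpha<1$, then $\cN\cap\cB=\mathbb C$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $D_n$ be the essential supremum over $x\in A$ of
$$
(1-\alpha)^{-2n-1}\sum_{|w|=2n}c_w(x)^2 .
$$
By Lemma 3.1 and Proposition 3.1, $D_n\leq\kappa^{2n}/(1-\alpha)$. For $b\in p\cB$ we have $\langle P_w,b\rangle=\int_Ac_w\bar b$. Thus (\ref{dual}) and Minkowski's integral inequality give
$$
\|E_\cN(b)\|_2^2\leq\|b\|_1^2\sum_nD_n ,
$$
which implies the first bound in (1). Next,
$$
\langle P_w,p\zeta_vp\rangle=\sum_{w=w_0vw_1}\int_{A^2}c_{w_0}(x)g_v(x,y)^2c_{w_1}(y)\,dxdy .
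$$
The terms with $|w_0|=2m$ and $|w_1|=2n$ form a function of $w$ whose weighted $\ell^2$-norm, with the weights of (\ref{dual}), is at most $\alpha^2\sqrt{D_mD_n}$. Summing over $m$ and $n$ gives the second bound.

In (2) we have $\sqrt8\,\alpha(1+\sqrt k)\leq1-\alpha$. Since $\sum_\pi t_\pi^2\leq2^nC_n$, Lemma 3.1 gives $D_n\leq4^{-n}C_n/(1-\alpha)$. It remains to recall that $\sum_n4^{-n}C_n=2$.

Each $c_w$ is constant on $I\setminus A$, and hence so is each element of $E(\cN)$. Let $e\in\cN\cap\cB$ be a projection. After replacing it by $1-e$ if necessary, we have $e\leq p$. Under the assumptions of (3),
$$
\varphi(e)=\|E_\cN(e)\|_2^2\leq C\varphi(e)^2\leq C\alpha\varphi(e),
$$
so $e=0$.
\end{proof}

\section{Large holes and the threshold}

In this section $h$ is fixed, $k\to\infty$, and $\alpha=\alpha_k$ satisfies $k\alpha^2\to\lambda\in(0,\infty)$. We show that suitable sums of the $P_w$ are close in norm to their diagonal parts. It is essential to use only partitions from $\cP_n^\circ$, which correspond to ordered trees whose root has one child.

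\begin{Proposition}
Fix $n\geq1$ and real numbers $a_\pi$, $\pi\in\cP_n^\circ$. Put $f=\sum_\pi a_\pi t_\pi$ and
$$
Y=\sum_\pi a_\pi Y_\pi,\qquad Y_\pi=k^{-n/2}\sum_{w\sim\pi}P_w .
$$
Then
$$
\limsup_{k\to\infty}\big\|Y-(-\sqrt\lambda)^nf_\alpha\big\|\leq2\Big(\sum_\pi a_\pi^2\Big)^{1/2}.
$$
\end{Proposition}

\begin{proof}
Fix $\pi$, and expand all the $c_{w_i}$ and all the Wick products in $Y_\pi$. The terms are indexed by pairs $(\sigma,j)$. Here $\sigma$ is a noncrossing family of $s$ disjoint pairs in $[2n]$, each with one starred leg, such that no unpaired point lies under a pair. There are $r=2n-2s$ unpaired points, and $0\leq j\leq r$. The number of indices does not depend on $k$, and the term with index $(\sigma,j)$ is
\begin{equation}\label{term}
k^{-n/2}(-\alpha)^s\sum_{z\in\cV^r}\xi_z^\sigma\,W_j(z,\mathbf b^\sigma).
\end{equation}
The number $\xi_z^\sigma$ counts the words adapted to both $\pi$ and $\sigma$ which read $z$ at the unpaired points. These points cut $\sigma$ into parts $\sigma_0,\ldots,\sigma_r$. We have $b_i^\sigma=1$ if $\sigma_i$ is empty, and $b_i^\sigma=(t_{\sigma_i})_\alpha$ otherwise.

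We may assume that the stars of $\sigma$ agree with those of $\pi$, since otherwise $\xi^\sigma=0$. The graph $\pi\cup\sigma$ consists of $n-s$ paths, which join the unpaired points, and of $l$ cycles. Every cycle contains a pair of $\sigma$. Thus $l\leq s$, with equality exactly when $\sigma\subset\pi$. The function $\xi^\sigma$ equals $k^l$ on $k^{n-s}$ words and vanishes on the others, so
$$
k^{-n/2}\alpha^s\|\xi^\sigma\|_2=(\alpha\sqrt k)^sk^{l-s}.
$$
By Lemma 2.1, the terms with $\sigma\not\subset\pi$ are $O(1/k)$ in norm. The term with $\sigma=\pi$ is $(-\alpha\sqrt k)^n(t_\pi)_\alpha$.

Suppose now that $\sigma$ is a proper subset of $\pi$. It has unpaired points, so it cannot contain the block $\{1,2n\}$. Hence $1$ and $2n$ are unpaired, and the first and last letters of $z$ have the same label. For $0<j<r$, the matrix $\xi^\sigma$ is therefore a direct sum of $k$ equal blocks. It follows that $\|\xi^\sigma\|_{(j)}\leq k^{-1/2}\|\xi^\sigma\|_2$, and (\ref{term}) is $O(k^{-1/2})$. If $j\in\{0,r\}$ and $\sigma\neq\emptyset$, then $\|b_i^\sigma\|_2\leq\sqrt\alpha$ for some $0<i<r$, and (\ref{term}) is $O(\sqrt\alpha)$.

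Only the terms with $\sigma=\emptyset$ and $j\in\{0,2n\}$ remain. After summing over $\pi$, we obtain, up to $o(1)$ in norm,
$$
Y-(-\sqrt\lambda)^nf_\alpha=\sum_w\xi_w\big(W_0(w,\mathbf 1)+W_{2n}(w,\mathbf 1)\big),\qquad
\xi_w=k^{-n/2}\sum_{\pi\,:\,w\sim\pi}a_\pi .
$$
By Lemmas 2.1 and 3.1, the right side has norm at most $2(1+k^{-1/2})^n(\sum_\pi a_\pi^2)^{1/2}$.
\end{proof}

\begin{Lemma}
If $b=Z+Z_1+Z_2$, where $Z\in\cN$ and $Z_1,Z_2\in\cM$, then
$$
\|b-E_\cN(b)\|_2\leq\|Z_1\|_2+\big(2\|Z_2\|\,\|b\|_1\big)^{1/2}.
$$
\end{Lemma}

\begin{proof}
Put $y=b-E_\cN(b)=(1-E_\cN)(Z_1+Z_2)$. Then
$$
\|y\|_2^2=\langle y,b\rangle=\langle Z_1,y\rangle+\langle Z_2-E_\cN(Z_2),b\rangle\leq\|Z_1\|_2\|y\|_2+2\|Z_2\|\,\|b\|_1 ,
$$
which implies the assertion.
\end{proof}

\begin{Theorem}
Let $h:\Gamma_1\to[0,1]$ be measurable, and let $k\to\infty$ with $k\alpha^2\to\lambda\in(0,\infty)$. Put
$$
R_k=\sup_{0\neq f\in L^\infty(I)}\frac{\|E_\cN(f_\alpha)\|_2}{\|f_\alpha\|_2}.
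$$
\begin{enumerate}
\item If $\lambda\rho(h)<1$, then $R_k=O(\sqrt\alpha)$, and $\cN\cap\cB=\mathbb C$ for large $k$.
\item If $\lambda\rho(h)>1$, then $R_k\to1$. More precisely, for every $\varepsilon>0$ there is a bounded probability density $f$ on $I$ such that $\dist(f_\alpha,\cA)<\varepsilon$ for large $k$. If $h$ is constant, then $\dist(p,\cA)\to0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In (1) we have $\kappa^2\to\lambda\rho(h)<1$. Since $\|f_\alpha\|_1\leq\sqrt\alpha\|f_\alpha\|_2$, both assertions follow from Proposition 4.2.

For (2), put $\Sigma_n=\sum_{\pi\in\cP_n^\circ}\Vol(\pi)^2$ and take $a_\pi=\Vol(\pi)/\Sigma_n$ in Proposition 5.1. Then $f\geq0$, $\int_If=1$ and
$$
\limsup_{k\to\infty}\dist(f_\alpha,\cA)\leq2(\lambda^n\Sigma_n)^{-1/2}.
$$
By Proposition 3.1, the right side is smaller than $\varepsilon$ if $n$ is large. For large $k$, Lemma 5.1 now gives
\begin{equation}\label{L2}
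\|f_\alpha-E_\cN(f_\alpha)\|_2^2\leq2\varepsilon\alpha\leq2\varepsilon\|f_\alpha\|_2^2 .
\end{equation}
Hence $R_k\to1$. If $h$ is constant, then so are all the $t_\pi$. Thus $f=1$ and $f_\alpha=p$ for every $\varepsilon$.
\end{proof}

\section{Square and triangular holes}

Let first $h=1$, so that $p\zeta_vp=0$ for all $v$. These equations turn approximate recovery into exact recovery.

\begin{Lemma}
Let $h=1$. Suppose that $k\to\infty$, $\liminf k\alpha^2>0$ and $\dist(p,\cN)\to0$. Then $p\in\cN$ for large $k$.
\end{Lemma}

\begin{proof}
Put $q=E_\cN(p)$, $y=p-q$, $\delta=\|y\|$ and $\beta=\|y\|_2^2$. Then $\delta\leq2\dist(p,\cN)\to0$ and $\beta=\varphi(yp)\leq\alpha\delta$. Assume that $\beta>0$ along a subsequence.

The operator $pyp=p(1-q)p$ is positive and has trace $\beta$, so $\|pyp\|_2^2\leq\delta\beta$. With $p^\perp=1-p$, we have
$$
\beta=\|pyp\|_2^2+2\|p^\perp yp\|_2^2+\|p^\perp yp^\perp\|_2^2 .
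$$
Consequently,
\begin{equation}\label{half}
\tfrac12(1-\delta)\beta\leq\|p^\perp y\|_2^2\leq\beta .
\end{equation}

In the Hilbert space $L^2(\cM)^\cV$, consider the vectors
$$
\mathbf a=(p\zeta_vy)_v,\qquad\mathbf b=(y\zeta_vp)_v,\qquad\mathbf c=(y\zeta_vy)_v .
$$
Since $p\zeta_vp=0$, the vector $\mathbf c-\mathbf a-\mathbf b=(q\zeta_vq)_v$ has its entries in $\cN$. The entries of $\mathbf a-\mathbf c=(q\zeta_vy)_v$ are orthogonal to $\cN$. These two vectors are therefore orthogonal, whence
\begin{equation}\label{orth}
\|\mathbf a-\mathbf c\|^2\leq|\langle\mathbf a,\mathbf b\rangle|+\|\mathbf b\|\,\|\mathbf c\| .
\end{equation}
We compare all terms with $d\alpha\beta$. Note that $d\alpha\to\infty$ and that $\sqrt d\,\alpha$ is bounded away from zero.

First, $\Lambda(p)=d\alpha p^\perp+\Theta(p)$, and $\|\Theta(p)\|\leq2\sqrt{d\alpha}+1$ by Lemma 2.2(3). Thus
$$
\|\mathbf b\|^2=\|\mathbf a\|^2=\varphi(y^2\Lambda(p))=d\alpha\|p^\perp y\|_2^2+o(d\alpha\beta).
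$$
Second, Lemma 2.2(4) gives
$$
\|\mathbf c\|^2=\langle\Lambda(y^2),y^2\rangle\leq d\beta^2+(2\sqrt d+2)\delta^2\beta=o(d\alpha\beta).
$$
Third, $\langle\mathbf a,\mathbf b\rangle=\langle\Lambda(yp),py\rangle$. The function $E(yp)$ is supported in $A$, and $g=0$ on $A^2$. Hence $S_vE(yp)$ vanishes on $A$ and is orthogonal to $py$. We may therefore replace $\Lambda$ by $\Theta$, and Lemma 2.2(2) gives
$$
|\langle\mathbf a,\mathbf b\rangle|\leq(2\sqrt{d\alpha}+2)\beta=o(d\alpha\beta).
$$
By (\ref{half}), the left side of (\ref{orth}) is at least $(\frac12-o(1))d\alpha\beta$. The right side is $o(d\alpha\beta)$, a contradiction.
\end{proof}

\begin{Theorem}
Consider $k$ circular operators with a square hole $h=1$ of size $\alpha$.
\begin{enumerate}
\item For every $k\geq1$, if $\alpha\leq1/(\sqrt{8k}+4)$, then
$$
\cN\cap\cB=\mathbb C\qquad\text{and}\qquad\|E_\cN(p)\|_2^2\leq\frac{2\alpha^2}{1-\alpha}.
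$$
\item For every $\varepsilon>0$ there is $k_0$ such that, if $k\geq k_0$ and $(1+\varepsilon)/\sqrt{8k}\leq\alpha<1$, then
$$
\cN\cap\cB=\mathbb Cp+\mathbb C(1-p).
$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (1) follows from Proposition 4.2(2),(3), since $\alpha<1/3$.

All the $c_w$ lie in $\mathbb Cp+\mathbb C(1-p)$, and hence so does $E(\cN)$. In (2) it thus remains to prove that $p\in\cN$. If no $k_0$ exists, then $p\notin\cN$ along a sequence with $k\to\infty$ and $k\alpha^2\to\lambda\in(1/8,\infty]$. If $\lambda<\infty$, then $\dist(p,\cN)\to0$ by Theorem 5.1, since $\rho(1)=8$. If $\lambda=\infty$, we use the element $\Lambda(1)=d(1-\alpha p)+\Theta(1)$ of $\cN$. By Lemma 2.2(3),
$$
\dist(p,\cN)\leq\frac{2\sqrt d+1}{d\alpha}\to0 .
$$
Both cases contradict Lemma 6.1.
\end{proof}

Let us compare this with the matrix model. Let $G_1,\ldots,G_k$ be independent $n\times n$ matrices with i.i.d.\ centered complex Gaussian entries of variance $1/n$. Let $P$ be the projection onto $\mathbb C^m\subset\mathbb C^n$, and put $Y_u=G_u-PG_uP$.

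\begin{Proposition}
If $(k+1)m>n$, then almost surely $P$ is the only projection of rank $m$ such that $PY_uP=0$ for all $u$.
\end{Proposition}

\begin{proof}
For $j<m$, the $m$-dimensional subspaces $F$ with $\dim(F\cap\mathbb C^m)=j$ form a manifold, possibly empty, of complex dimension $(m-j)(n-m+j)$. A sesquilinear form which vanishes on $\mathbb C^m$ can restrict to any form on $F$ which vanishes on $F\cap\mathbb C^m$. Hence the vanishing of all compressions to $F$ imposes $k(m^2-j^2)$ independent complex linear conditions on $(Y_u)$. Since $k(m+j)>n-m+j$, the tuples which satisfy these conditions for some $F$ form a smooth image of a manifold of smaller dimension. This is a null set.
\end{proof}

\begin{Remark}
If $m/n\to\alpha$, then $(Y_1,\ldots,Y_k,P)$ converges in *-moments to $(\zeta_{1'},\ldots,\zeta_{k'},p)$ by [17]. Taking the infimum over all *-polynomials $F$, we obtain
$$
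\inf_F\lim_{n\to\infty}\mathbb E\|P-F(Y_1,\ldots,Y_k)\|_2^2=\alpha-\|E_\cN(p)\|_2^2 .
$$
This is zero in case (2) of Theorem 6.1. In case (1) it is at least $\alpha-2\alpha^2/(1-\alpha)$, whereas $F=0$ gives $\alpha$. For $k\geq14$, the range $1/(k+1)<\alpha\leq1/(\sqrt{8k}+4)$ is nonempty. In this range the matrices determine $P$, but polynomials do little better than the trivial guess.
\end{Remark}

We turn to $h=\chi_\Delta$. The corners $p\zeta(g,u)p$ are now multiples of adjoints of triangular operators, so we are looking for triangular operators hidden in circular ones. Above the threshold, the whole diagonal of the corner becomes visible.

\begin{Theorem}
Let $h=\chi_\Delta$, and let $k\to\infty$ with $k\alpha^2\to\lambda\in(0,\infty)$. For every nonzero $f\in L^\infty(I)$,
$$
\lim_{k\to\infty}\frac{\|E_\cN(f_\alpha)\|_2}{\|f_\alpha\|_2}=
\begin{cases}0&\text{if }\lambda\rho(\chi_\Delta)<1,\\ 1&\text{if }\lambda\rho(\chi_\Delta)>1.\end{cases}
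$$
\end{Theorem}

\begin{proof}
The first case is contained in Theorem 5.1. In the second case we show that the seminorm
$$
\nu(f)=\limsup_{k\to\infty}\alpha^{-1/2}\|f_\alpha-E_\cN(f_\alpha)\|_2
$$
vanishes identically. Clearly $\nu(f)\leq\|f\|_2$. Comparing $(f_1f_2)_\alpha$ with the product of the two conditional expectations, we also get
$$
\nu(f_1f_2)\leq\|f_1\|\nu(f_2)+\|f_2\|\nu(f_1).
$$

Let $\cW=\{u':u\in[k]\}$ and $K=K_{u'}$. By (\ref{SK}),
$$
\Psi(X):=\frac{k\varphi(X)-\Lambda_\cW(X)}{k\alpha}=\frac1\alpha KE(X)-\frac1{k\alpha}\Theta_\cW(X).
$$
The first expression shows that $\Psi(\cN)\subset\cN$. The operator $K$ has norm at most $\alpha$ on $L^2(I)$. Hence, by Lemma 2.2(1), the norm of $\Psi$ on $L^2(\cM)$ is bounded by a constant $C$ independent of $k$. By Lemma 2.2(3), $\|\Psi(f_\alpha)-(Hf)_\alpha\|\to0$. Apply Lemma 5.1 with
$$
b=(Hf)_\alpha,\qquad Z=\Psi(E_\cN(f_\alpha)),\qquad Z_1=\Psi(f_\alpha-E_\cN(f_\alpha)).
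$$
Since $\|b\|_1\leq\alpha\|f\|$, we obtain $\nu(Hf)\leq C\nu(f)$. The letters $u''$ give $\nu(H^tf)\leq C\nu(f)$ in the same way.

By (\ref{L2}), there are probability densities $f$ with arbitrarily small $\nu(f)$. For each of them $Hf+H^tf=1$. Hence $\nu(1)=0$, and then $\nu$ vanishes on $H1=1-x$. It follows that $\nu$ vanishes on all polynomials, which are dense in $L^2(I)$.
\end{proof}

\section{Free entropy}

Let now $h$ be a constant $\theta\in(0,1)$. Consider the self-adjoint $d$-tuple $X=X^\theta$ given by
$$
X_u=\frac{\zeta_{u'}+\zeta_{u''}}{\sqrt2},\qquad X_{k+u}=\frac{\zeta_{u'}-\zeta_{u''}}{i\sqrt2}.
$$
Equivalently, $X_i=s_i-(1-\sqrt{1-\theta})ps_ip$, where $(s_i)$ is a standard semicircular family free from $p$. The passage from $(\zeta_v)$ to $(X_i)$ is given by a unitary matrix, so the sums of squared $L^2$-norms below can be computed with either family.

We recall the definitions from [18,19], writing $\chi_0=\frac d2\log2\pi e$.
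\begin{enumerate}
\item A {\it microstate} is a $d$-tuple of self-adjoint $n\times n$ matrices of norm at most $R$, whose moments up to a given order approximate those of $X$ with a given accuracy. To obtain $\chi(X)$, take the upper limit of $n^{-2}\log\operatorname{vol}+\frac d2\log n$, then the infimum over the order and accuracy, and then the supremum over $R$. The volume of the set of microstates refers to the unnormalized Hilbert--Schmidt norm.

\item The {\it conjugate variable} $\xi_i\in L^2(\cN)$ is defined by the identities $\varphi(\xi_iF)=\sum_{F=F_1X_iF_2}\varphi(F_1)\varphi(F_2)$ for all monomials $F$ in $X$. With $\Phi^*(X)=\sum_i\|\xi_i\|_2^2$ and a standard semicircular family $S$ free from $X$,
$$
\chi^*(X)=\chi_0+\frac12\int_0^\infty\Big(\frac d{1+t}-\Phi^*(X+\sqrt tS)\Big)dt .
$$
\end{enumerate}

\begin{Lemma}
Fix $\theta\in(0,1)$, let $k\to\infty$ with $k\alpha^2\to\lambda\in(0,\infty)$, and put
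$$
\gamma_k(\theta)=\frac{\sum_i\|E_\cN(pX_ip)\|_2^2}{\sum_i\|pX_ip\|_2^2}\in[0,1].
$$
If $8\lambda\theta^2<1$, then $\gamma_k(\theta)\to0$. If $8\lambda\theta^2>1$, then $\gamma_k(\theta)\to1$, and for large $k$ there are projections $q\in\cA$ of trace $\alpha$ such that $\sum_i\|qX_iq-pX_ip\|_2^2\to0$.
\end{Lemma}

\begin{proof}
The denominator is $d\alpha^2(1-\theta)$, which tends to $2\lambda(1-\theta)>0$. In the first case, the numerator is $O(d\alpha^4)=o(1)$ by Proposition 4.2(1).

In the second case, Theorem 5.1 and functional calculus give projections $q\in\cA$ with $\delta=\|q-p\|\to0$. In particular, $\varphi(q)=\alpha$ for large $k$. The operator $z=q-p$ is supported on a projection of trace at most $2\alpha$. For $e\in\{p,q\}$, Lemma 2.2(4) gives
$$
\sum_v\|z\zeta_ve\|_2^2=\langle\Lambda(e),z^2\rangle\leq2d\alpha^2\delta^2+\sqrt2(2\sqrt d+2)\alpha\delta^2\to0 .
$$
Since $q\zeta_vq-p\zeta_vp=z\zeta_vq+p\zeta_vz$, the last assertion follows. As $qX_iq\in\cN$, it implies that $\gamma_k(\theta)\to1$.
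\end{proof}

\begin{Theorem}
Let $k\to\infty$ with $k\alpha^2\to\lambda\in(0,\infty)$, and suppose that $\theta_c:=(8\lambda)^{-1/2}<\theta<1$. Then
$$
\chi(X)-\chi_0\to\lambda\log(1-\theta),\qquad
\chi^*(X)-\chi(X)\to\lambda\Big(\log\frac1{1-\theta_c}-\theta_c\Big)>\frac1{16}.
$$
\end{Theorem}

\begin{proof}
We begin with $\chi^*$. Write $X_i=\sum l_{ef}\,es_if$, where $e,f\in\{p,1-p\}$, $l_{pp}=\sqrt{1-\theta}$, and the other coefficients are equal to $1$. Put
$$
\eta_i=\sum l_{ef}^{-1}es_if=X_i+\frac\theta{1-\theta}pX_ip .
$$
For a monomial $F$ in $X$, the free Wick formula gives
$$
\varphi(\eta_iF)=\sum_{F=F_1X_iF_2}\ \sum_{e,f}\varphi(eF_1)\varphi(fF_2)=\sum_{F=F_1X_iF_2}\varphi(F_1)\varphi(F_2).
$$
Hence $\xi_i=E_\cN(\eta_i)$. Using $\|X_i\|_2^2=1-\theta\alpha^2$ and $\|pX_ip\|_2^2=\alpha^2(1-\theta)$, we find
$$
\Phi^*(X^\theta)=d+d\alpha^2\Big(\theta+\frac{\theta^2}{1-\theta}\gamma_k(\theta)\Big).
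$$
Variance profiles add, so $X^\theta+\sqrt tS$ has the distribution of $\sqrt{1+t}\,X^s$ with $s=\theta/(1+t)$. Also, $\Phi^*(cX)=c^{-2}\Phi^*(X)$. Changing the variable from $t$ to $s$, we obtain
$$
\chi^*(X)-\chi_0=-\frac{d\alpha^2}2\int_0^\theta\Big(1+\frac s{1-s}\gamma_k(s)\Big)ds .
$$
By Lemma 7.1 and dominated convergence,
\begin{equation}\label{star}
\chi^*(X)-\chi_0\to\lambda\big(\log(1-\theta)-\log(1-\theta_c)-\theta_c\big).
\end{equation}

We pass to $\chi$. For a projection $Q$ of rank $m=\lfloor\alpha n\rfloor$ and a $d$-tuple $Z$ of self-adjoint $n\times n$ matrices, put
$$
V_Q(Z)=\frac12\sum_i\Big(\|Z_i\|_2^2+\frac\theta{1-\theta}\|QZ_iQ\|_2^2\Big).
$$
A Gaussian integration gives
$$
J_n:=\int e^{-n^2V_Q(Z)}dZ=(2\pi/n)^{dn^2/2}(1-\theta)^{dm^2/2}.
$$
We define $V_p(X)$ and $V_q(X)$ by the same formula. Then $V_p(X)=d/2$, and $V_q(X)=d/2+o(1)$ for the projection $q$ of Lemma 7.1.

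The probability density $J_n^{-1}e^{-n^2V_Q}$ is that of independent GUE matrices whose $Q$-corners have been multiplied by $\sqrt{1-\theta}$. Fix $k$ and $\eta>0$. By asymptotic freeness [17] and the standard concentration and norm bounds for the GUE, these matrices are microstates for $X$ with $R=5$ and satisfy $V_Q\geq d/2-\eta$, with probability tending to one. For large $n$, the microstates thus have volume at least $\frac12J_ne^{n^2(d/2-\eta)}$. Hence
\begin{equation}\label{low}
\chi(X)\geq\chi_0+\frac{d\alpha^2}2\log(1-\theta).
\end{equation}

For the upper bound, fix a large $k$ and any $R$. Every sufficiently accurate microstate $Z$ of large size satisfies $\sum_i\|Z_i\|_2^2\leq d+1$ and admits a projection $Q$ of rank $m$ with
$$
V_Q(Z)\leq V_q(X)+1/d .
$$
Indeed, choose a self-adjoint polynomial $F$ with $\|F(X)-q\|<\eta$, and let $Q$ project onto $m$ top eigenvectors of $F(Z)$. The spectral distribution of $F(Z)$ approaches that of $F(X)$, so eventually $\|F(Z)-Q\|_4<2\eta$. By H\"older's inequality and convergence of moments, $\|QZ_iQ\|_2=\|qX_iq\|_2+O(R\eta)$. It is enough to take $\eta$ small.

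Put $\epsilon=d^{-2}$. The isometries $\mathbb C^m\to\mathbb C^n$ lie in the unit ball of a normed space of real dimension $2mn$. Hence the projections of rank $m$ have a $2\epsilon$-net, in operator norm, with at most $(3/\epsilon)^{2mn}$ elements. Moving $Q$ to this net changes $\|QZ_iQ\|_2^2$ by at most $8\epsilon\|Z_i\|_2^2$, and so changes $V_Q(Z)$ by $O(1/d)$. For each $Q$, the set $\{V_Q\leq a\}$ has volume at most $J_ne^{n^2a}$. Summing over the net, we obtain a bound independent of $R$, namely
$$
\chi(X)\leq\frac d2\log2\pi+\frac{d\alpha^2}2\log(1-\theta)+V_q(X)+O(1/d)+2\alpha\log(3d^2).
$$
Since $\alpha\log d\to0$, this agrees with (\ref{low}) up to $o(1)$, which gives the first limit. The second one follows from (\ref{star}). It exceeds $\lambda\theta_c^2/2=1/16$.
\end{proof}

\begin{Example}
For $\theta=1/2$ and $\alpha=k^{-1/2}$, the tuple $X$ is the limit of $2k$ independent GUE matrices in which the variance has been halved on one diagonal block. Here $\lambda=1$ and $\theta_c=1/\sqrt8$, so $\chi^*(X)-\chi(X)$ tends to $-\log(1-1/\sqrt8)-1/\sqrt8\approx0.083$. The gap comes from the part of the semicircular flow during which the hole is still present but lies below the threshold.
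\end{Example}

\end{document}
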